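# A Sharp Threshold for $H_\infty$-Optimal Control of Multi-Delay Systems with Arbitrarily Short Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal state-feedback controllers for systems with delay typically read the state history over an interval as long as the largest delay. We ask how much of this history is needed. For linear retarded systems with constant delays, undelayed inputs and exact state measurements, we show that the optimal $H_\infty$ level over controllers with memory $h$ is at most $\max\{\gamma^*,\beta\}$ for every $h>0$. Here $\gamma^*$ is the optimal level over all finite memories, and $\beta$ is an explicit function of the input and feedthrough matrices alone. We show that this threshold cannot be improved. If some control direction lies outside the range of the disturbance, then $\beta=0$. In that case, any stable closed loop with memory $\tau$ can be matched to accuracy $\epsilon$ using memory $h<\tau$, gain at most $c\epsilon^{-2}(\tau/h)^{c/\epsilon}$, and a stability radius bounded away from zero. Finally, a two-state example shows that this exponent has the best possible order.

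**Index Terms.** Delay Systems, Controller Synthesis, Performance Limitations.

## I. Introduction

A system with delay stores information, and a controller must decide how much of it to read. The future of a solution to
$$\dot x(t)=A_0x(t)+A_1x(t-\tau)+B_1w(t)+B_2u(t)$$
depends on the whole of $x$ on $[t-\tau,t]$. For this reason, Peet [1] argues that feedback should act on the history as well as the present state, and gives an LMI for $H_\infty$ synthesis of controllers
$$u(t)=K_0x(t)+K_1x(t-\tau)+\int_{-\tau}^0K_2(s)x(t+s)\,ds.$$

Suppose instead that the controller is a static linear function of $x$ on $[t-h,t]$, where $h$ may be far smaller than $\tau$. It has no internal state and cannot see the term $x(t-\tau)$ which is driving the plant. How much performance is lost?

For ODEs, static state feedback is as good as dynamic state feedback [2]. For delay systems, synthesis methods based on infinite-dimensional inequalities [1], [3], [4] use the full history. Restricted controllers have mostly been treated through sufficient conditions, including conditions for memoryless feedback [5], an inexact copy of the delay [6], and static output feedback [7]. Rapid stabilization from the present state alone is studied in [8]. Finite-dimensional dynamic compensators can also be used [9], but their internal states depend on the entire past. To our knowledge, the optimal performance as a function of $h$ has not been studied.

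Let $\gamma(h)$ be the infimal closed-loop norm with memory $h$, and let $\gamma^*=\inf_h\gamma(h)$. Our main result, Theorem 5, is that
$$\gamma^*\le\gamma(h)\le\max\{\gamma^*,\beta\}\qquad\text{for every }h>0.$$
The number $\beta$, defined in (3), is the cost of instantly cancelling the disturbance along the cheapest control direction. It does not depend on the delays or on the matrices which multiply the state. Whenever $\gamma^*\ge\beta$, the length of the memory is therefore irrelevant. This covers every plant with $\operatorname{im}B_2\not\subset\operatorname{im}B_1$, and every open-loop unstable plant with the standard cost on state and input. It includes four of the five synthesis examples in [1].

The reason is that a controller can write the information it needs into the plant, and read it back a moment later. We approximate the long memory by a rational filter, store the state of that filter in the derivatives of one actuated coordinate, and recover it from the short window.

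The ingredients of this construction have precedents:

- Optimal rates for rational approximation of delays are given in [10].
- Short delays are used in place of derivatives in [11], [12], [13].
- Dynamics are built into a sliding constraint in [14].
- Finite memory is obtained by cancelling poles in [15].
- The growth of our gains as $h\to0$ resembles the cost of fast null controls in [16].

The new points are that one coordinate can hold the whole controller, that this costs nothing above an exact threshold, and that the required gain can be quantified.

In Section II we state the problem. In Sections III and IV we construct the controller. In Section V we treat disturbances which act on the coordinate used for storage, and in Section VI we combine these results. Section VII shows that the threshold and the exponent in the gain bound are sharp, and Section VIII returns to the examples of [1].

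The reader should keep in mind that the state is measured without noise, that the input is not delayed, and that optimal levels are infima. When $\gamma^*<\beta$, we determine the worst case of $\gamma(h)$, but not its value for each plant.

### A. Notation

We write $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$, use $|\cdot|$ for Euclidean and spectral norms, and set $\|G\|_\infty=\sup_{s\in\mathbb C_+}|G(s)|$. Note that $|s+a|\ge\max\{|s|,a\}$ for $s\in\mathbb C_+$ and $a>0$.

The set $\mathcal M_h$ consists of Laplace transforms of finite real matrix-valued measures on $[0,h]$, and $\|G\|_{\mathcal M}$ is the total variation of the measure. We have $\mathcal M_a\mathcal M_b\subset\mathcal M_{a+b}$. Each $G\in\mathcal M_h$ is entire, and the maximum principle applied to $e^{-hs}G(-s)$ gives
$$|G(s)|\le\|G\|_\infty e^{h\max\{0,-\operatorname{Re}s\}},\qquad s\in\mathbb C.\tag{1}$$
The letter $c$ denotes positive constants which may change from line to line, but never depend on $s$, $h$ or $\epsilon$.

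## II. The Controller Synthesis Problem with Limited Memory

We consider the class of systems in [1]:
$$\begin{aligned}\dot x(t)&=\sum_{i=0}^kA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\ y(t)&=\sum_{i=0}^kC_ix(t-\tau_i)+D_1w(t)+D_2u(t).\end{aligned}\tag{2}$$
Here $x(t)\in\mathbb R^n$, $0=\tau_0<\dots<\tau_k$, the matrices are real, and $B_2\ne0$. Let $A(s)=\sum_iA_ie^{-\tau_is}$ and $C(s)=\sum_iC_ie^{-\tau_is}$. Throughout, $\tau$ is a positive number with $\tau\ge\tau_k$.

A controller with memory $h$ has the form
$$u(t)=\int_{[0,h]}d\mathsf K(\theta)\,x(t-\theta),$$
and we identify it with its transform $K\in\mathcal M_h$. The controllers of [1] belong to $\mathcal M_{\tau_k}$. Define
$$\Delta_K=sI-A-B_2K,\qquad R_K=\Delta_K^{-1},\qquad T_K=(C+D_2K)R_KB_1+D_1.$$
We call $K$ *stabilizing* if $\Delta_K$ is invertible on $\mathbb C_+$. This is equivalent to exponential stability of the closed loop [17, Ch. 7]. In that case $(s+1)R_K$ is bounded on $\mathbb C_+$, and $\|T_K\|_\infty$ is the $L_2$ gain from $w$ to $y$. The number $1/\|R_K\|_\infty$ is the stability radius with respect to complex perturbations of $A_0$. Let
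$$\gamma(h)=\inf\{\|T_K\|_\infty:K\in\mathcal M_h\text{ stabilizing}\},\qquad\gamma^*=\inf_{h>0}\gamma(h).$$
Since $T_K(\infty)=D_1$, we have $\gamma^*\ge|D_1|$.

If $B_1w=B_2v$, then the input $u=-v$ cancels the effect of $w$ on the state and leaves the output $D_1w-D_2v$. This leads to the threshold
$$\beta:=\inf_{v:\,B_2v\ne0}\ \ \sup_{w:\,B_1w=B_2v}\frac{|D_1w-D_2v|}{|w|},\tag{3}$$
where the vectors are real and an empty supremum is $0$. The number $\beta$ is always finite. It is zero if $\operatorname{im}B_2\not\subset\operatorname{im}B_1$.

### A. A Two-State Illustration

The construction is easiest to understand for the system
$$\dot x_1=-x_1+w,\qquad\dot x_2=-x_2+u,\qquad y(t)=u(t)-x_1(t-\tau).\tag{4}$$
Here $u(t)=x_1(t-\tau)$ gives $y=0$, and a short window appears to be useless.

However, suppose that a stable rational function $q/d$ approximates $e^{-\tau s}$. Since $u=(s+1)x_2$, the law $u=(q/d)x_1$ can be written as
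$$d(s)(s+1)x_2-q(s)x_1=0.$$
This is a constraint on derivatives of $x$ at the present time. After convolution with a sufficiently smooth kernel on $[0,h]$, its left side becomes a linear function of the short window, which high-gain feedback can drive toward zero. The next three sections make this idea rigorous for System (2).

## III. A Rational Approximation of the Long Memory

We need approximations which have a single prescribed pole and attain the rate $1/N$ familiar from [10]. We obtain them by a smooth version of de la Vallée Poussin summation.

**Lemma 1.** *There is an absolute constant $c$ with the following property. Let $\sigma,\omega>0$, let $N\ge2\sigma\omega$ be an integer, and let $G\in\mathcal M_\sigma$. Then there is a polynomial $Q$ with real coefficients and degree at most $N$ such that*
$$\left|G(s)-Q\!\left(\frac{\omega-s}{\omega+s}\right)\right|\le c\,\|G\|_{\mathcal M}\frac{|s|}{|s+\omega|},\qquad s\in\mathbb C_+.$$

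*Proof.* We treat $G=e^{-\theta s}$ with $0\le\theta\le\sigma$. The coefficients obtained are continuous in $\theta$, so the general case follows by integration.

For $s=-i\omega\tan(t/2)$ we have
$$\frac{\omega-s}{\omega+s}=e^{it},\qquad\frac{|s|}{|s+\omega|}=|\sin(t/2)|,\qquad G(s)=f(t):=e^{i\theta\omega\tan(t/2)}.$$
The periodic function $f$ is the boundary value of a bounded analytic function on the unit disc with real Taylor coefficients $f_j$.

Fix a Schwartz function $\Phi$ whose Fourier transform $\hat\Phi(\nu)=\int\Phi(y)e^{-i\nu y}dy$ is real, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. Define
$$F(t):=\int_{\mathbb R}f(t-y/N)\Phi(y)\,dy=\sum_{j=0}^N\hat\Phi(j/N)f_je^{ijt}.$$
Then $|F|\le c$.

For $|t|\le\pi/2$, put $\nu=\theta\omega\sec^2(t/2)/(2N)\in[0,\frac12]$. We have
$$|f(t-y/N)-f(t)e^{-i\nu y}|\le cy^2/N.$$
For $|y|\le N\pi/4$ this follows from Taylor's theorem applied to the phase. Otherwise it follows from $|f|=1$. Since
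$$F'(t)=N\int f(t-y/N)\Phi'(y)\,dy,\qquad f'(t)=iN\nu f(t)=N\int f(t)e^{-i\nu y}\Phi'(y)\,dy,$$
we obtain $|F'-f'|\le c$ on $[-\pi/2,\pi/2]$.

Define $Q$ by $Q(e^{it})=F(t)-F(0)+1$. Then $|f(t)-Q(e^{it})|\le c|\sin(t/2)|$ for $|t|<\pi$, which is the claim on the imaginary axis. The error multiplied by $(s+\omega)/s$ is bounded and analytic on $\mathbb C_+$, so the maximum principle completes the proof. ∎

## IV. Controller Construction on a Short Window

Choose real vectors $\ell$ and $v$ with $\ell^TB_2v=1$, and let $\Pi=I-B_2v\ell^T$. We will use the input direction $v$ to store information in the coordinate $\ell^Tx$. The following theorem says that a short-memory controller can imitate the law $u=K_*x-v\ell^TB_1w$, with a fast first-order filter on the last term.

**Theorem 2.** *Let $K_*\in\mathcal M_\tau$ be stabilizing, write $R_*=R_{K_*}$, and suppose $\ell^TB_2v=1$. There exist $c,\epsilon_0>0$ such that, for all $0<h<\tau$ and $0<\epsilon\le\epsilon_0$, there are a stabilizing $K\in\mathcal M_h$ and a number $\kappa\ge\epsilon^{-2}$ with*
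$$\|R_K-R_*\Pi\|_\infty\le c\epsilon,\tag{5}$$
$$\Big\|KR_K-K_*R_*\Pi+\frac{\kappa}{s+\kappa}v\ell^T\Big\|_\infty\le c\epsilon,\tag{6}$$
$$\|K\|_\infty\le c\epsilon^{-2}(\tau/h)^{c/\epsilon}.\tag{7}$$

*Proof.* We first replace the distant part of the memory by a rational function. We then cancel its poles and close a high-gain loop. Estimates are on $\mathbb C_+$ unless otherwise stated.

**Step 1: Parameters.** Take $\epsilon_0\le\min\{1/2,\tau/2\}$ and set $\omega=1/\epsilon$. We may assume $h\le\tau-\epsilon$. For larger $h$, we use the controller with memory $\tau-\epsilon$ and note that $(\tau/(\tau-\epsilon))^{1/\epsilon}\le e^{2/\tau}$. Define
$$h_0=\max\{0,2h-\tau\},\qquad\eta=h-h_0,\qquad\sigma=\tau-h_0.$$
Thus $(\eta,\sigma)=(h,\tau)$ if $h\le\tau/2$, and $(\eta,\sigma)=(\tau-h,2(\tau-h))$ otherwise. In both cases,
$$\sigma/\eta\ge2,\qquad\sigma\omega\ge2,\qquad\sigma\log(\sigma/\eta)\le2\tau\log(\tau/h).$$
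Now let
$$N=\lceil2n\sigma\omega\rceil,\qquad L=n(N+1)+1,\qquad\Lambda=L/\eta,\qquad\Theta=\Lambda/\omega.$$
Then $2n^2\sigma\omega\le L\le c\sigma\omega$, and so
$$4n^2\le\Theta\le c\sigma/\eta,\qquad\Theta^L\le(\tau/h)^{c/\epsilon}.\tag{8}$$

**Step 2: Rational approximation.** Split the measure defining $K_*+v\ell^TA$ at $h_0$ to obtain
$$K_*+v\ell^TA=W_0+e^{-h_0s}W_1,\qquad W_0\in\mathcal M_{h_0},\quad W_1\in\mathcal M_\sigma,$$
where $\|W_1\|_{\mathcal M}\le c$. For $j=1,\dots,n$, let $z_j=(j\omega-s)/(j\omega+s)$. Apply Lemma 1, with $j\omega$ in place of $\omega$, to column $j$ of $W_1$, and call the resulting polynomial $Q_j$. Let $U$ be the matrix with columns
$$U_j=Q_j(z_j)+\tfrac12(1-z_j)z_j^N\,v.$$
Since $\frac12(1-z_j)=s/(s+j\omega)$ and $|z_j|\le1$, we have $|U-W_1|\le c\min\{1,\epsilon|s|\}$.

Set
$$\tilde K=K_*+e^{-h_0s}(U-W_1),\qquad\tilde\Delta=sI-A-B_2\tilde K.$$
Then $|\tilde K|\le c$ and $|(\tilde K-K_*)R_*|\le c\epsilon$. For small $\epsilon_0$, a Neumann series shows that $\tilde R=\tilde\Delta^{-1}$ exists and satisfies
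$$|\tilde R|\le\frac c{|s+1|},\qquad|\tilde R-R_*|+|\tilde K\tilde R-K_*R_*|\le c\epsilon.\tag{9}$$

Let $P=I-v\ell^TB_2$, so that $Pv=0$ and $\ell^TB_2P=0$. With $a=\ell^TB_2U$, we have
$$P\tilde K=PW_0+e^{-h_0s}PU,\qquad\rho:=\ell^T\tilde\Delta=s\ell^T-\ell^TB_2W_0-e^{-h_0s}a.\tag{10}$$

The extra term in $U_j$ ensures that every pole of $U$ appears in the single row $\rho$. Specifically, $Q_j$ is bounded by $c$ on the unit circle, so $|Q_j(z)|\le c|z|^N$ for $|z|\ge1$. On the disc $\mathbb D_j=\{|s+j\omega|\le r\omega\}$, with $r\le1/3$, we have $|z_j|\ge1/r$. We can therefore fix $r$, independently of $h$ and $\epsilon$, so that
$$|a_j|\ge\big(\tfrac12(r^{-1}-1)-c\big)|z_j|^N\ge|z_j|^N\quad\text{on }\mathbb D_j\setminus\{-j\omega\}.$$
Hence the rational function $f_j:=PU_j/a_j=PQ_j(z_j)/a_j$ is analytic and bounded by $c$ on $\mathbb D_j$.

**Step 3: Two filters with short support.** Let
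$$\varphi(z)=2\int_0^1(1-t)e^{-zt}dt,\qquad\text{so that}\qquad z\varphi(z)=2-2\int_0^1e^{-zt}dt.$$
The first formula gives $\varphi(0)=1$ and $|\varphi(z)-1|\le1/3$ for $|z|\le1/2$. The second shows that $\varphi$ has no zeros in $\mathbb C_+$, and that $z\varphi(z)=2+O(1/|z|)$ there. Consequently $\chi(z):=2/((1+z)\varphi(z))$ satisfies
$$1/c\le|\chi(z)|\le c,\qquad|\chi(z)-1|\le c/|1+z|.$$
Define
$$g(s)=\varphi(s/\Lambda)^L,\qquad d(s)=\prod_{j=1}^n(s+j\omega)^{N+1},\qquad\lambda=(2\Lambda)^{-L}gd.$$
Both $\varphi$ and $z\varphi$ lie in $\mathcal M_1$. Thus the product of $g$ with any real polynomial of degree at most $L$ lies in $\mathcal M_\eta$.

Since $\deg d=L-1$,
$$\frac1{\lambda(s)}=(s+\Lambda)\,\chi(s/\Lambda)^L\prod_{j=1}^n\left(\frac{s+\Lambda}{s+j\omega}\right)^{N+1}.$$
Each of the $2L-1$ factors following $s+\Lambda$ has modulus between $1/c$ and $c\Theta$, and differs from $1$ by at most $c\Theta\Lambda/|s+\Lambda|$. Telescoping the product, we obtain
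$$|\lambda|\le\frac{c^L}{|s+\Lambda|},\qquad|\psi|\le\Lambda+2L(c\Theta)^{2L-1}\Lambda,\qquad\text{where }\psi:=\frac1\lambda-s.\tag{11}$$

On each $\mathbb D_j$, (8) gives $|s|/\Lambda\le1/2$, so $|g|\ge2^{-L}$. Let $Y$ be the vector polynomial of degree at most $L-2$ for which $Y-f_j/g$ vanishes to order at least $N+1$ at $-j\omega$, for every $j$. By uniqueness of Hermite interpolation, $Y$ is real and $\ell^TB_2Y=0$.

The function $Y/d$ is the sum of its principal parts. Hence, for $s\in\mathbb C_+$,
$$\frac{Y(s)}{d(s)}=\sum_{j=1}^n\frac1{2\pi i}\oint_{\partial\mathbb D_j}\frac{f_j(\zeta)}{g(\zeta)\,d(\zeta)\,(s-\zeta)}\,\mathrm d\zeta.$$
On these contours, $|d(\zeta)|\ge(r\omega)^{L-1}$ and $|s-\zeta|\ge2\omega/3$. It follows that $|Y/d|\le c^L\omega^{1-L}$. Our second filter is
$$\mu:=gY=(2\Lambda)^L\lambda\,Y/d.$$
Combining this with (11) and $\Theta\ge4$, we can choose $H=\Theta^{cL}$ so that
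$$|\psi|\le H\omega,\qquad|\lambda|\le\frac H{|s+\omega|},\qquad|\mu|\le\frac{H\omega}{|s+\omega|}.\tag{12}$$

**Step 4: The controller.** Define
$$\kappa=(H\omega)^2,\qquad\nu=\mu-\kappa\lambda v,\qquad K=P\tilde K+\nu\rho.\tag{13}$$
Since $|\rho|\le c|s+1|$, (12) gives $\|K\|_\infty\le cH^3\omega^2$. By (8), this proves (7).

To find the memory of $K$, use (10) to write
$$K=PW_0+\nu(s\ell^T-\ell^TB_2W_0)+e^{-h_0s}E,\qquad E:=PU-\nu a.$$
Because $\nu,s\nu\in\mathcal M_\eta$ and $h_0+\eta=h$, it suffices to show that $E\in\mathcal M_\eta$.

Column $j$ of $E$ can have a pole only at $-j\omega$. Near that point it equals $(f_j-\mu+\kappa\lambda v)a_j$. The pole of $a_j$ has order $N+1$, and both $f_j-\mu$ and $\lambda$ vanish to at least that order. Thus $E$ is entire.

On the other hand, $U$ and $a$ are proper, stable and rational, while $\nu\in\mathcal M_\eta$. The impulse response of $E$ is therefore an exponential polynomial on $(\eta,\infty)$. This means that $E=E_0+e^{-\eta s}E_1$, where $E_0\in\mathcal M_\eta$ and $E_1$ is strictly proper and rational. Since $E_1$ is also entire, it is zero. We conclude that $K\in\mathcal M_h$.

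**Step 5: The closed loop.** Let
$$S=\frac1{1+\kappa\lambda}=\frac{s+\psi}{s+\psi+\kappa}.$$
Since $|\psi|\le\epsilon\kappa\le\kappa/2$, the last denominator has modulus at least $|s+\kappa|/2$. Using (12), we find
$$\Big|S-\frac s{s+\kappa}\Big|\le2\epsilon,\qquad|S|\le\min\{2,3\epsilon|s+1|\},\qquad|S\mu|\le\frac{2(|s|+H\omega)H\omega}{\kappa|s+\omega|}\le4\epsilon.\tag{14}$$

Write $b=B_2v$ and $\Gamma=\ell^TB_2\tilde K$. Then $|\Gamma|\le c$, $P\tilde K=\tilde K-v\Gamma$, and
$$\Delta_K=(I-B_2\nu\ell^T)\tilde\Delta+b\Gamma.\tag{15}$$
Set $\delta=S(b+B_2\mu)$ and $V=\Pi+\delta\ell^T$. From $\ell^TB_2\nu=-\kappa\lambda$ and $\Pi B_2\nu=B_2\mu$, we get $V(I-B_2\nu\ell^T)=I$. Also $Vb=\delta$, and therefore
$$V\Delta_K\tilde R=I+\delta\Gamma\tilde R.$$
By (14), $|\delta|\le c\min\{1,\epsilon|s+1|\}$. By (9), then, $|\delta\Gamma\tilde R|\le c\epsilon$. For small $\epsilon_0$, it follows that $K$ is stabilizing and
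$$R_K=\tilde R(I+\delta\Gamma\tilde R)^{-1}V,\qquad|R_K|\le\frac c{|s+1|},\qquad|R_K-\tilde R\Pi|\le c\epsilon.\tag{16}$$
Together with (9), this proves (5).

Finally, (15) gives $\ell^T\Delta_K=(1+\kappa\lambda)\rho+\Gamma$, so that $\rho R_K=S(\ell^T-\Gamma R_K)$. Substituting into (13), we obtain
$$KR_K=\tilde KR_K-(1-S)v\ell^T-Sv\Gamma R_K+S\mu(\ell^T-\Gamma R_K).$$
The last two terms are bounded by $c\epsilon$, by (14) and (16). Applying (9), (14) and (16) to the first two terms proves (6). ∎

## V. Cancelling a Matched Disturbance Without Loss

If $\ell^TB_1=0$, Theorem 2 reproduces the original response to $w$. Otherwise, the high-gain loop cancels one component of the disturbance, and this effort appears in $y$. One might expect its cost to add to the original norm. However, an explicit rank-one change of the feedback lets us pay only the larger of the two costs. The argument is a completion of squares, in the spirit of loop shifting [18].

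**Lemma 3.** *Suppose $\gamma>\max\{\beta,|D_1|\}$ and $K_*\in\mathcal M_\tau$ is stabilizing with $\|T_{K_*}\|_\infty\le\gamma$. Then there exist $\ell,v$ with $\ell^TB_2v=1$ and a stabilizing $\hat K\in\mathcal M_\tau$ such that*
$$\hat T:=(C+D_2\hat K)R_{\hat K}\Pi B_1+D_1-D_2v\ell^TB_1$$
*satisfies $\|\hat T\|_\infty\le\gamma$.*

*Proof.* By scaling the output, we may assume $\gamma=1$. Choose $v$ for which the supremum in (3) is less than $1$. If $B_2v\notin\operatorname{im}B_1$, take $\ell$ with $\ell^TB_1=0$ and $\ell^TB_2v=1$, and let $\hat K=K_*$.

Otherwise, let $w_0$ minimize the strictly convex quadratic $|w|^2-|D_2v-D_1w|^2$ subject to $B_1w=B_2v$. Set $y_0=D_2v-D_1w_0$. Then $|y_0|<|w_0|$, and optimality gives $w_0+D_1^Ty_0\in\operatorname{im}B_1^T$. Thus
$$\alpha:=|w_0|^2+y_0^TD_1w_0>0,$$
and we may choose $\ell$ with $\alpha B_1^T\ell=w_0+D_1^Ty_0$. It follows that $\ell^TB_2v=\ell^TB_1w_0=1$.

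Let $C_*=C+D_2K_*$ and
$$\hat K=K_*-\alpha^{-1}vy_0^TC_*.$$
This controller is stabilizing because, on $\mathbb C_+$,
$$\frac{\det\Delta_{\hat K}}{\det\Delta_{K_*}}=1+\alpha^{-1}y_0^TC_*R_{K_*}B_1w_0=\frac{|w_0|^2+y_0^TT_{K_*}w_0}{\alpha}\ne0.$$

Now fix $s\in\mathbb C_+$ and a complex vector $w$, and define
$$x=R_{\hat K}\Pi B_1w,\qquad\xi=-\alpha^{-1}y_0^TC_*x-\ell^TB_1w,\qquad\tilde w=w+w_0\xi.$$
Then $\Delta_{K_*}x=B_1\tilde w$. Consequently,
$$\tilde y:=T_{K_*}\tilde w=C_*x+D_1\tilde w,\qquad\hat Tw=\tilde y+y_0\xi.$$
By the choice of $\ell$ and $\xi$,
$$y_0^T\tilde y+w_0^T\tilde w=y_0^TC_*x+\alpha(\ell^TB_1w+\xi)=0.$$
The cross terms therefore vanish when we expand $|\tilde y+y_0\xi|^2-|\tilde w-w_0\xi|^2$, leaving
$$|\hat Tw|^2-|w|^2=|\tilde y|^2-|\tilde w|^2+(|y_0|^2-|w_0|^2)|\xi|^2\le0.\qquad∎$$

We also need to know that the filter $\kappa/(s+\kappa)$ in (6) creates no peak at high frequency.

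**Lemma 4.** *Let $G_0,G_1$ be real matrices whose difference has rank at most one. If $t=\kappa/(s+\kappa)$, with $\kappa>0$ and $s$ imaginary, then*
$$|(1-t)G_0+tG_1|\le\max\{|G_0|,|G_1|\}.$$

*Proof.* After a real orthogonal change of input coordinates, $G_j=[\,G\ \ g_j\,]$, where $g_j$ is a column. Take $\gamma>\max\{|G_0|,|G_1|\}$ and let $X=(\gamma^2I-GG^T)^{-1}$. By the Schur complement, $|[\,G\ \ g\,]|<\gamma$ if and only if $g^*Xg<1$.

We have $\operatorname{Re}((1-t)\bar t)=0$ and $|1-t|^2+|t|^2=1$. Hence $g=(1-t)g_0+tg_1$ satisfies
$$g^*Xg=|1-t|^2g_0^TXg_0+|t|^2g_1^TXg_1<1.\qquad∎$$

## VI. $H_\infty$-Optimal Control with Arbitrarily Short Memory

We can now assemble the main result.

**Theorem 5.** *Let $K_*\in\mathcal M_\tau$ be stabilizing with $\|T_{K_*}\|_\infty\le\gamma$. Suppose that either*

*(a) $\operatorname{im}B_2\not\subset\operatorname{im}B_1$, or*

*(b) $\gamma>\max\{\beta,|D_1|\}$.*

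*Then there exist $c,\epsilon_0>0$ such that, for all $0<h<\tau$ and $0<\epsilon\le\epsilon_0$, some stabilizing $K\in\mathcal M_h$ satisfies*
$$\|T_K\|_\infty\le\gamma+\epsilon,\qquad\|R_K\|_\infty\le c,\qquad\|K\|_\infty\le c\epsilon^{-2}(\tau/h)^{c/\epsilon}.$$
*In case (a), we may also require $\|T_K-T_{K_*}\|_\infty\le\epsilon$. Consequently, every System (2) satisfies*
$$\gamma^*\le\gamma(h)\le\max\{\gamma^*,\beta\}\qquad\text{for all }h>0.\tag{17}$$

*Proof.* It suffices to obtain errors bounded by $c\epsilon$ and then rescale $\epsilon$. In both cases, the bounds on $R_K$ and $K$ come from (5) and (7).

In case (a), choose $\ell,v$ with $\ell^TB_1=0$ and $\ell^TB_2v=1$. Then $\Pi B_1=B_1$, and Theorem 2 gives $\|T_K-T_{K_*}\|_\infty\le c\epsilon$.

In case (b), apply Theorem 2 to the $\hat K,\ell,v$ of Lemma 3. Write $t=\kappa/(s+\kappa)$ and $G=(C+D_2\hat K)R_{\hat K}\Pi B_1$. Then $|G|\le c/|s+1|$ and
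$$|T_K-(G+D_1-tD_2v\ell^TB_1)|\le c\epsilon.$$
Let $s$ be imaginary. If $|s|\le1/\epsilon$, then $|1-t|\le|s|/\kappa\le\epsilon$, so $|T_K-\hat T|\le c\epsilon$. If $|s|\ge1/\epsilon$, then $|G|\le c\epsilon$, and Lemma 4 with $G_0=D_1$ and $G_1=\hat T(\infty)$ gives
$$|D_1-tD_2v\ell^TB_1|\le\gamma.$$
Thus $\|T_K\|_\infty\le\gamma+c\epsilon$.

For (17), we may assume $\gamma^*<\infty$. Given $\gamma>\max\{\gamma^*,\beta\}$, choose a stabilizing $K_*$ of finite memory with $\|T_{K_*}\|_\infty\le\gamma$. Take $\tau$ larger than this memory, $\tau_k$ and $h$. Since $\gamma^*\ge|D_1|$, case (b) applies and gives $\gamma(h)\le\gamma$. ∎

In particular, a system which can be stabilized with some finite memory can be stabilized with every positive memory. For a fixed level above $\max\{\gamma^*,\beta\}$, the gain need only grow polynomially in $1/h$.

**Corollary 6.** *We have $\gamma(h)=\gamma^*$ for every $h>0$ under any one of the following conditions:*

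1. *$\operatorname{im}B_2\not\subset\operatorname{im}B_1$.*
2. *$\ker D_2\not\subset\ker B_2$.*
3. *$D_1=0$, $D_2^TC_i=0$ for all $i$, and the open-loop system is not exponentially stable.*

*Proof.* We show that $\beta\le\gamma^*$. The first condition gives $\beta=0$, and the second gives $\beta\le|D_1|$.

Under the third condition, suppose a stabilizing $K$ has $\|T_K\|_\infty<\beta$. Then $\beta>0$, so $\operatorname{im}B_2\subset\operatorname{im}B_1$. Hence $B_2=B_1J$, where $J=B_1^+B_2$ and $B_1^+$ is the pseudoinverse.

Since $Jv$ is the solution of $B_1w=B_2v$ with least norm, (3) implies $\beta|Jv|\le|D_2v|$ for all real, and hence all complex, $v$. Orthogonality gives $\|D_2KR_KB_1\|_\infty\le\|T_K\|_\infty$. Therefore $\|JKR_KB_1\|_\infty<1$, and
$$\det(sI-A)=\det\Delta_K\,\det(I+JKR_KB_1)\ne0\quad\text{on }\mathbb C_+.$$
This contradicts the assumption on the open loop. ∎

## VII. Sharpness of the Threshold and of the Gain

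### A. The Threshold Cannot Be Lowered

If $\beta\le|D_1|$, then (17) shows that short memory never causes a loss. For all other input and feedthrough matrices, the worst case is exactly $\beta$. This holds even if only a small part of the history is discarded.

**Theorem 7.** *Fix $\tau>0$ and $B_1,B_2,D_1,D_2$ with $\beta>|D_1|$. For $\alpha>0$, consider*
$$\begin{aligned}\dot x(t)&=-x(t)+B_1w(t)+B_2\big(u(t)-\alpha B_2^Tx(t-\tau)\big),\\ y(t)&=D_1w(t)+D_2\big(u(t)-\alpha B_2^Tx(t-\tau)\big).\end{aligned}$$
*Then $\gamma^*=\gamma(\tau)=|D_1|$. For every $0<h<\tau$, there is a constant $c_h$, independent of $\alpha$, such that*
$$\beta-c_h/\alpha\le\gamma(h)\le\beta.$$

*Proof.* The controller $K_*=\alpha B_2^Te^{-\tau s}$ is stabilizing and gives $T_{K_*}=D_1$. The upper bound follows from (17).

Suppose $K\in\mathcal M_h$ is stabilizing and $\gamma:=\|T_K\|_\infty<\beta$. With $F=(K-K_*)/(s+1)$, we have
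$$T_K=D_1+D_2F(I-B_2F)^{-1}B_1.$$
Fix $s\in\mathbb C_+$, a complex vector $\tilde w$, and $\beta'\in(\gamma,\beta)$. Let $v=FB_1\tilde w$. By (3), there is a $w'$ with
$$B_1w'=B_2v,\qquad|D_2v-D_1w'|\ge\beta'|w'|.$$
To obtain it, treat the real and imaginary parts of $v$ separately, choosing zero for any part which lies in $\ker B_2$.

Now $B_1(\tilde w-w')=(I-B_2F)B_1\tilde w$, and so
$$T_K(\tilde w-w')=D_1\tilde w+D_2v-D_1w'.$$
Since $|D_1|\le\gamma$, this implies $\beta'|w'|\le\gamma|w'|+2\gamma|\tilde w|$. Using $B_2FB_1\tilde w=B_1w'$ and letting $\beta'\uparrow\beta$, we find
$$\|B_2FB_1\|_\infty\le\frac{2\beta|B_1|}{\beta-\gamma}.\tag{18}$$

On $(h,\infty)$, the measure with transform $(s+1)B_2FB_1$ consists of the single mass $-\alpha B_2B_2^TB_1$ at $\tau$. This mass is nonzero because $\operatorname{im}B_2\subset\operatorname{im}B_1$ and $B_2B_2^TB_2\ne0$. Choose a smooth $\phi$ with compact support in $(h,\infty)$ and $\phi(\tau)=1$. Integrating $\phi$ against the measure and using Fourier inversion gives
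$$\alpha|B_2B_2^TB_1|\le\frac{\|B_2FB_1\|_\infty}{2\pi}\int_{\mathbb R}|1+i\xi|\,|\hat\phi(\xi)|\,d\xi.$$
Together with (18), this yields $\beta-\gamma\le c_h/\alpha$. ∎

### B. The Exponent in the Gain Cannot Be Improved

We now return to System (4), for which $\gamma^*=\beta=0$. Define
$$M(h,\epsilon)=\inf\big\{(1+\|K\|_\infty)\|R_K\|_\infty:\ K\in\mathcal M_h\text{ stabilizing},\ \|T_K\|_\infty\le\epsilon\big\}.$$
A large value means that every such controller has either a large gain or a small stability radius.

**Theorem 8.** *For System (4), there is a constant $c$, depending only on $\tau$, such that for every $0<h<\tau$,*
$$\frac\tau{3\pi}\log\frac\tau h\ \le\ \liminf_{\epsilon\to0}\epsilon\log M(h,\epsilon)\ \le\ \limsup_{\epsilon\to0}\epsilon\log M(h,\epsilon)\ \le\ c\log\frac\tau h.$$
*Moreover, $\gamma(h)=0$ for every $h>0$, whereas $\gamma(0)\ge\tau/(3\tau+12\pi)$.*

*Proof.* The upper bound and the equality $\gamma(h)=0$ follow from Theorem 5(a). For the lower bound, we show that accuracy forces a function of small exponential type to have many zeros.

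Let $K=[\,K_1\ \ K_2\,]\in\mathcal M_h$ be stabilizing with $\|T_K\|_\infty\le\epsilon$. Suppose $\epsilon$ is small enough that
$$N:=\left\lfloor\frac\tau{2\pi}\Big(\frac1{3\epsilon}-1\Big)\right\rfloor\ge1.$$
Put $E=s+1-K_2$. Then $1/E$ is an entry of $R_K$, and $T_K=K_1/E-e^{-\tau s}/(s+1)$. Consider the entire function
$$\Psi:=(s+1)K_1-\tfrac12E=E\cdot\big(e^{-\tau s}-\tfrac12+(s+1)T_K\big).$$

For each integer $j$ with $|j|<N$, take the rectangle
$$0\le\tau\operatorname{Re}s\le2,\qquad|\tau\operatorname{Im}s-2\pi j|\le\pi.$$
The function $e^{-\tau s}-\frac12$ has one zero inside, and has modulus greater than $1/3$ on the boundary. Throughout the rectangle, $|s|\le2\pi(|j|+1)/\tau$, so $|(s+1)T_K|\le1/3$. By Rouché's theorem, $\Psi$ has a zero $s_j$ in its interior.

We also have $|\Psi(0)|\ge1/(6\|R_K\|_\infty)$ and, by (1),
$$|\Psi(s)|\le2(1+\|K\|_\infty)(1+|s|)e^{h\max\{0,-\operatorname{Re}s\}},\qquad s\in\mathbb C.$$
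Write $M=(1+\|K\|_\infty)\|R_K\|_\infty$, and apply Jensen's formula on the circle of radius $R=2\pi N/h$. The mean of $h\max\{0,-\operatorname{Re}s\}$ on this circle is $hR/\pi=2N$. Hence
$$\sum_{|j|<N}\log\frac R{|s_j|}\le\log\big(12M(1+R)\big)+2N.$$
Using $N!\le eN^{N+1/2}e^{-N}$, the left side is at least
$$(2N-1)\log\frac{N\tau}h-2\log N!\ \ge\ (2N-1)\log\frac\tau h+2N-2-2\log N.$$
We conclude that
$$M\ge\frac{(\tau/h)^{2N-1}}{12e^2N^2(1+2\pi N/h)}.$$
Since $\epsilon N\to\tau/(6\pi)$, the lower bound follows.

Finally, if $h=0$, then $\Psi$ is a nonzero polynomial of degree at most one. It has at least $2N-1$ zeros, so $N\le1$. Therefore $\epsilon>\tau/(3\tau+12\pi)$. ∎

## VIII. Examples and Implementation

### A. The Synthesis Examples of [1]

The threshold can be read directly from the problem data. We use the labels of the 2018 version of [1].

| Example | $B_1$ | $B_2$ | $\beta$ | Conclusion for all $h>0$ |
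|---|---|---|---|---|
| B.1 | $[1,\ 1]^T$ | $[0,\ 1]^T$ | $0$ | $\gamma(h)=\gamma^*$ |
| B.2 | $[-0.5,\ 1]^T$ | $[3,\ 1]^T$ | $0$ | $\gamma(h)=\gamma^*$ |
| B.3 | $[1,\ 1]^T$ | $[0,\ 1]^T$ | $0$ | $\gamma(h)=\gamma^*$ |
| Showering users | $[-I,\ *]^T$ | $[0,\ I]^T$ | $0$ | $\gamma(h)=\gamma^*$ |
| B.4 | $\mathbf 1$ | $\mathbf 1$ | $1$ | $\gamma(h)\le\max\{\gamma^*,1\}$ |

In the first four cases, any level certified by the LMI of [1] can be approached using any positive window, whatever the delays. In Example B.4, the reported levels are below $\beta=1$, so our results do not decide whether short memory causes a loss.

### B. Implementation Using Finitely Many Samples

Given a controller $K_*$ from the LMI, no further synthesis problem needs to be solved. Formula (13) uses Fourier coefficients and polynomial interpolation, preceded if necessary by the rank-one correction of Lemma 3.

The result can also be implemented using point delays alone. Round each delay in the measure of $K$ to the nearest multiple of $h/N$ to obtain a controller $K^{(N)}$ of the form
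$$u(t)=\sum_{j=0}^NF_j\,x(t-jh/N).$$
Then $|K^{(N)}-K|\le\|K\|_{\mathcal M}\min\{2,h|s|/N\}$ on $\mathbb C_+$, so $\|(K^{(N)}-K)R_K\|_\infty\to0$. By a Neumann series, $K^{(N)}$ is stabilizing for large $N$ and $\|T_{K^{(N)}}-T_K\|_\infty\to0$. Thus (17) and Corollary 6 remain valid for controllers of this form, when the number of samples is not restricted.

## IX. Conclusion

We have determined which $H_\infty$ performance levels of multi-delay systems are guaranteed to survive when the state-feedback controller has very short memory. Above the explicit threshold $\beta$, any positive window gives the same infimal performance as the full history. Below it, there are plants for which discarding any fixed tail of the history forfeits almost all of the advantage. In the worst case, imitating memory $\tau$ by memory $h$ to accuracy $\epsilon$, with a fixed stability radius, requires a gain whose logarithm has order $\epsilon^{-1}\log(\tau/h)$. When $\gamma^*\ge\beta$, the benefit of reading the whole history therefore lies in gain and robustness, since the optimal norm is unchanged.
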